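# The Limit of Pooling within Dynamic Ranking Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic Bradley-Terry model, items with similar score curves can be pooled, so that the score of a group is estimated faster than the score of any item. Existing theory requires the curves in a group to agree to within the resulting standard error. We determine how far this requirement can be relaxed. Suppose that each of $n$ items takes part in about $N$ comparisons, and that the log-scores are $s$-Hölder and differ by at most $\delta$ within a group. We prove that the pooled pointwise rate $r=(nN)^{-s/(2s+1)}$ is attainable if and only if $\delta\le\sqrt r\,\exp\{O(N^{s/(s+1)})\}$. Homogeneity can therefore be dropped exactly when $N\gtrsim(\log n)^{1+1/s}$, which is more than is needed to recover well-separated groups. Beyond this limit, we find the minimax rate when $\delta\le r^{1/3}$. For fixed $\delta$, we show that the best estimator based on between-group comparisons loses a factor $\exp\{\Theta((\log n)^{s+1}/N^s)\}$.

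## 1 Introduction

One reason to look for groups in a ranking is that the members of a group can share their data. Lu, Shi and Tian (2025) develop this idea for the Bradley-Terry (BT) model with time-varying scores. They recover the groups, merge each group into one item, and refit. Their Theorem 2 gives a normal limit for the refitted scores with standard error $(n^2Mh)^{-1/2}$, where $M$ is the number of comparisons per pair and $h$ is the bandwidth. They argue that this order is optimal by counting the pooled comparisons.

Their groups consist of similar items, which need not be identical. On the logarithmic scale, however, their theorem requires within-group differences to be negligible against the standard error. Their bandwidth conditions also force $M\gg n^{1/4}$. This leaves two questions.

- How different can the members of a group be before every estimator loses the pooled rate?
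- Is knowing the groups enough to obtain that rate?

Several lines of work are related. Bong et al. (2020) and Karlé and Tyagi (2023) estimate the individual curves in the dynamic BT model. When curves are observed with additive noise, their mean can be estimated by pooling, without homogeneity (Cai and Yuan, 2011). With a logistic link, pooling is biased (Zeger, Liang and Albert, 1988), and the individual curves become incidental parameters. For finite-dimensional incidental parameters, Bonhomme, Jochmans and Weidner (2024) give corrections of any fixed order, which allow polynomially few observations per unit. Aiyer and Shao (2026) ask how many repeated comparisons are needed to rank by average utility in a static heterogeneous model. The preprint arXiv:2612.09269 studies the role of repeated trials in binary longitudinal data.

Here each incidental parameter is a curve. Near the threshold, a typical item has no comparison at all inside the pooled bandwidth. We know of no earlier result that identifies when the pooled rate survives in this situation.

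We borrow several techniques. Higher-order U-statistics with truncated multiscale kernels appear in Kerkyacharian and Picard (1996) and Robins et al. (2008), and the truncation goes back to Smolyak (1963). Cai and Yuan (2010) use the mixed smoothness of covariance functions. Our two-step contraction argument resembles that of Chatterjee, Diaconis and Sly (2011). The lower bounds compare two priors through their moments, as in Lepski, Nemirovski and Spokoiny (1999).

Our contributions are the following.

- **A lower bound for every definition of the group score.** We hide a change of the group score in correlations between coarse and fine time scales. The bound holds with known groups, for the mean, the median and every other symmetric location summary. For the mean it is attained when $\delta\le r^{1/3}$.
- **A refit that needs no homogeneity.** A polynomial-time estimator attains the pooled rate for arbitrary groups once $M\gtrsim(\log n)^{1+1/s}/n$.
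- **The exact limit of pooling.** These results give a necessary and sufficient condition on $(n,N,\delta)$. A second construction shows that the exponential loss of our refit below the limit is unavoidable from between-group comparisons.

**Notations.** The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed quantities $s,\kappa,B,\varrho,t_0$ below and on the kernel. Inequalities are asserted for all sufficiently large $n$. We write $\psi(x)=1/(1+e^{-x})$, $\log_+x=\log\max(x,1)$ and $|\mathbf j|=j_1+\dots+j_m$. With $k=\lceil s\rceil-1$, the Hölder norm on $[0,1]$ is
$$\|f\|_{C^s}=\max_{a\le k}\|f^{(a)}\|_\infty+\sup_{t\ne t'}\frac{|f^{(k)}(t)-f^{(k)}(t')|}{|t-t'|^{s-k}} .$$

## 2 Group Score Estimation

### 2.1 Dynamic Bradley-Terry Model

Item $i$ has log-score $\theta_i(t)$, with $|\theta_i|\le\kappa$. Each pair is compared at the points of an independent Poisson process of intensity $M$ on $[0,1]$. At time $t$, item $i$ beats item $j$ with probability $\psi(\theta_i(t)-\theta_j(t))$, independently of the other outcomes. We put $N=nM$ and assume only that $N\ge1$.

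The items are partitioned into known groups $G_1,\dots,G_B$ of sizes $n_k\ge\varrho n$, where $B\ge2$ and $\varrho>0$ are fixed. Appendix B treats estimated groups and fixed numbers of comparisons. For a fixed $t_0\in(0,1)$, the target is
$$\tau=\mu_1-\mu_2,\qquad \mu_k=\frac1{n_k}\sum_{i\in G_k}\theta_i(t_0).$$
The labels are arbitrary, so the results cover all contrasts between groups.

Let $s$ be the smoothness of the curves and $\delta$ their within-group spread, as specified in Assumption A.1. Define
$$h_*=(nN)^{-1/(2s+1)},\qquad r=h_*^s,\qquad \Lambda=\log(nN),\qquad \ell=1+\log_+(\delta^2/r),$$
$$R=r\Big(1+\frac{\ell^{s+1}}{N^s}\Big)^{1/(2s+1)},\qquad I=[\psi(-2\kappa),\psi(2\kappa)].$$

### 2.2 Multiscale Statistics

Consider a Poisson process of intensity $\lambda$ on $[0,1]$, whose points $t$ carry binary marks $y$ with mean $q(t)$. We need to estimate the powers $(q(t_0)-q_0)^m$ around a centre $q_0\in[0,1]$.

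Fix a kernel $K$, a bandwidth $h_0$ and a depth $L$. Put $h_j=h_02^{-j}$ and $K_j(t)=h_j^{-1}K((t-t_0)/h_j)$. Let $\phi_0=K_0$ and $\phi_j=K_j-K_{j-1}$ for $j\ge1$. Define $U_0=1$ and
$$U_m=\lambda^{-m}\sum_{\mathbf j\in\mathbb N_0^m:\ |\mathbf j|\le L}\ \ \sum_{(t_1,y_1),\dots,(t_m,y_m)}\ \prod_{l=1}^m\phi_{j_l}(t_l)(y_l-q_0),\tag{1}$$
where the inner sum runs over ordered tuples of distinct points. The restriction on $|\mathbf j|$ allows a fine scale in one factor only when the other factors are coarse.

### 2.3 Refit with a Quadratic Correction

Let $\bar p$ be the average winning probability of $G_1$ against $G_2$ at $t_0$, and let $\sigma_k^2=n_k^{-1}\sum_{i\in G_k}(\theta_i(t_0)-\mu_k)^2$. Taylor expansion gives $\bar p=\psi(\tau)+\frac12\psi''(\tau)(\sigma_1^2+\sigma_2^2)+O(\delta^3)$. Since $\psi''/\psi'=1-2\psi$,
$$\tau=\psi^{-1}(\bar p)+(\bar p-\tfrac12)(\sigma_1^2+\sigma_2^2)+O(\delta^3).\tag{2}$$

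Let $\hat p$ be the kernel estimate of $\bar p$ with bandwidth $h_*$, projected onto $I$. If $\delta^2\le R$, set $\hat\sigma_k^2=0$. Otherwise, give each within-group comparison to one of its two items at random, marked by whether that item won. Compute (1) for each $i\in G_k$ with $\lambda=(n_k-1)M/2$, $q_0=1/2$, $h_0=\delta^{1/s}$, and the least $L$ such that $2^{-Ls}\delta^2\le R/\ell$. Put
$$\hat\sigma_k^2=\frac{16(n_k-1)^2}{n_k^3}\sum_{i\in G_k}U_{i,2}.$$
In both cases the estimator is $\tilde\tau=\psi^{-1}(\hat p)+(\hat p-\tfrac12)(\hat\sigma_1^2+\hat\sigma_2^2)$.

### 2.4 Refit with Corrections of All Orders

For large $\delta$, expansion (2) is inadequate. We instead use the winning rates
$$q_i(t)=\frac1{n-n_k}\sum_{j\notin G_k}\psi(\theta_i(t)-\theta_j(t)),\qquad i\in G_k .$$
We first estimate the averages $\nu_k[g]=n_k^{-1}\sum_{i\in G_k}g(q_i(t_0))$ for all analytic $g$. We then use them to learn the maps from winning rates to log-scores.

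**Algorithm 1** (with a large constant $A$).

1. Give each between-group comparison to one of its two items and to one of two folds, uniformly at random. In each fold, item $i\in G_k$ receives a process of intensity $\lambda=(n-n_k)M/4$ whose marks have mean $q_i(t)$. All these processes are independent.
2. Let $L\ge0$ be the least integer with $h_0:=2^Lh_*\ge A\Lambda/N$. Let $\hat q_i$ be the projection onto $I$ of $\lambda^{-1}\sum\phi_0(t)y$, summed over the first fold of item $i$.
3. Compute $U_{i,m}$ from the second fold with centre $\hat q_i$, for $m\le D=\lceil\Lambda\rceil$. Put
$$\hat\nu_k[g]=\frac1{n_k}\sum_{i\in G_k}\sum_{m=0}^D\frac{g^{(m)}(\hat q_i)}{m!}\,U_{i,m}.$$
4. Starting from $H_k^{(0)}=0$, perform $V=\lceil A\Lambda\rceil$ iterations of
$$H_k^{(v+1)}(u)=H_k^{(v)}(u)+u-\sum_{l\ne k}\frac{n_l}{n-n_k}\,\hat\nu_l\Big[\psi\big(H_k^{(v)}(u)-H_l^{(v)}(\cdot)\big)\Big].\tag{3}$$
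5. Return $\hat\tau$, the projection of $\hat\nu_1[H_1^{(V)}]-\hat\nu_2[H_2^{(V)}]$ onto $[-2\kappa,2\kappa]$.

**Remark 1.** Algorithm 1 does not use $\delta$, and it needs polynomially many arithmetic operations. Indeed, $U_m/m!$ is the sum of the coefficients of $X^mZ^d$, $d\le L$, in
$$\prod_{(t,y)}\Big\{1+X\lambda^{-1}(y-q_0)\sum_{j\le L}Z^j\phi_j(t)\Big\}.$$
Also, (3) is a closed recursion for the Taylor coefficients of order at most $D$ at the points $\hat q_i$.

## 3 Statistical Learning Theory

**Assumption A.1.** For fixed $s\ge1$ and $\kappa>0$, we have $\|\theta_i\|_{C^s}\le\kappa$ for all $i$. Moreover, $\|\theta_i-\theta_j\|_\infty\le\delta$ whenever $i$ and $j$ are in the same group.

**Assumption A.2.** The kernel is bounded and supported in $[-1,1]$. It satisfies $\int K=1$ and $\int x^aK(x)\,dx=0$ for integers $1\le a<s$.

The spread $\delta\in[0,2\kappa]$ may depend on $n$, and $\delta=2\kappa$ imposes no homogeneity. Let $\Theta(\delta)$ be the class in Assumption A.1, and define the minimax risk
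$$\mathcal R(\delta)=\inf_{\check\tau}\sup_{\theta\in\Theta(\delta)}\mathbb E|\check\tau-\tau|.$$
Let $\mathcal R_{\rm b}(\delta)\ge\mathcal R(\delta)$ be the same quantity for estimators that use only between-group comparisons. Algorithm 1 and the refit step of Lu, Shi and Tian are both of this kind.

### 3.1 The Cost of Within-Group Variation

**Theorem 1.** *Let Assumptions A.1 and A.2 hold, and let $N\ge1$.*

*(a) For every $\delta$,*
$$\mathcal R(\delta)\ge c\,r\Big(1+\frac{\ell^{s+1}}{N^s}\Big)^{1/(2s+1)}=cR .$$
*The same bound holds if $\mu_k$ is replaced by $T_k((\theta_i(t_0))_{i\in G_k})$, where $T_k$ is any permutation-invariant function with $T_k(x+a\mathbf 1)=T_k(x)+a$.*

*(b) If $\delta\le r^{1/3}$, then $\sup_{\Theta(\delta)}\mathbb E|\tilde\tau-\tau|\le CR$. Hence $\mathcal R(\delta)\asymp R$.*

**Remark 2.** Part (a) covers the median log-score and the logarithm of any power mean of the scores $e^{\theta_i}$. The obstruction is therefore not caused by our definition of the group score.

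### 3.2 Estimation without Homogeneity

**Theorem 2.** *Let Assumptions A.1 and A.2 hold. There are constants $A,C_0\ge1$ such that the following hold when $N\ge C_0\Lambda$.*

*(a) Algorithm 1 satisfies*
$$\sup_{\Theta(2\kappa)}\mathbb E|\hat\tau-\tau|\le C\,r\exp\big(C\Lambda^{s+1}/N^s\big).$$

*(b) For every fixed $\delta>0$, there is $c_\delta>0$ such that*
$$\mathcal R_{\rm b}(\delta)\ge c_\delta\,r\exp\big(c_\delta\Lambda^{s+1}/N^s\big).$$

**Remark 3.** For $N=(\log n)^a$ with $1<a<1+1/s$, the loss is $\exp\{\Theta((\log n)^{s+1-as})\}$. When $N$ is a constant multiple of $\log n$, the loss is a power of $n$.

### 3.3 The Threshold for the Pooled Rate

**Corollary 1.** *Along any sequence with $n\to\infty$ and $N\ge1$,*
$$\mathcal R(\delta)\asymp r\quad\Longleftrightarrow\quad\log_+(\delta^2/r)=O\big(N^{s/(s+1)}\big).$$
*For fixed $\delta>0$, this holds if and only if $N\gtrsim(\log n)^{1+1/s}$.*

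**Remark 4.** At the bandwidth $h_*$, the homogeneity condition in Theorem 2 of Lu, Shi and Tian corresponds to $\delta=o(r)$. For two groups their refit estimates $\psi^{-1}(\bar p)$. By (2), its worst-case bias has order $\delta^2$, so it loses the pooled rate once $\delta\gg\sqrt r$. Corollary 1 shows that the best estimator tolerates a further factor $\exp\{O(N^{s/(s+1)})\}$, and no more.

## 4 Conclusion

We have found the largest within-group variation under which a dynamic group score can be estimated at the pooled rate. Above $(\log n)^{1+1/s}$ comparisons per item, homogeneity is unnecessary. Between $\log n$ and this threshold, well-separated groups can be recovered exactly, yet no estimator attains the pooled rate for any fixed $\delta>0$.

Two questions remain. When the condition of Corollary 1 fails and $\delta>r^{1/3}$, we do not know the exact order of $\mathcal R(\delta)$, since within-group comparisons may reduce the loss in Theorem 2(b). Also, our results concern rates, and we do not derive a limit distribution for Algorithm 1.

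## Appendix A. Technical proofs

We use four lemmas, which are proved in Section A.4.

**Lemma 1.** *Let $j$ range over a finite set of integers, and put $w_j=w2^{-j}$. Suppose that $|f_j|\le1$ and that $f_j$ vanishes outside $[t_0-w_j,t_0+w_j]$. Then, for all real coefficients $\beta_{\mathbf j}$,*
$$\Big\|\sum_{\mathbf j}\beta_{\mathbf j}\,f_{j_1}\otimes\dots\otimes f_{j_p}\Big\|_2^2\le12^p\sum_{\mathbf j}\beta_{\mathbf j}^2\prod_{l=1}^pw_{j_l}.$$

**Lemma 2.** *In Section 2.2, suppose that $\|q\|_{C^s}\le C$ and $h_0\le\min(t_0,1-t_0)$. Put $a_j=\int\phi_j(q-q_0)$. Then*
$$\sum_{j\ge0}a_j=q(t_0)-q_0,\qquad|a_0|\le|q(t_0)-q_0|+Ch_0^s,\qquad|a_j|\le Ch_j^s\quad(j\ge1).$$
*Moreover, $\mathbb EU_m=\sum_{|\mathbf j|\le L}\prod_la_{j_l}$. If $\sum_j|a_j|\le\bar a$, then*
$$\operatorname{Var}U_m\le\frac C{\lambda h_L}\sum_{p=1}^mp\binom mp^2\bar a^{\,2(m-p)}\Big(\frac{C(L+m)}{\lambda h_0}\Big)^{p-1}.$$

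**Lemma 3.** *Consider a Poisson process with finite intensity measure $\mathfrak m$ on a space $\mathcal X$, and a function $p:\mathcal X\to[p_*,1-p_*]$. Draw a function $u$ with $|u|\le\epsilon\le p_*/2$ from one of two priors. Given $u$, attach independent Bernoulli$(p(x)+u(x))$ marks to the points. Let $P_\pm$ be the two resulting laws, and put $\Delta_k(x_1,\dots,x_k)=(\mathbb E_+-\mathbb E_-)\prod_lu(x_l)$. Then, with $C=C(p_*)$,*
$$\mathrm{KL}(P_+\|P_-)\le e^{C\epsilon\,\mathfrak m(\mathcal X)}\sum_{k\ge1}\frac{C^k}{k!}\|\Delta_k\|^2_{L^2(\mathfrak m^k)}.$$

Fix a smooth function $b:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $b_w(t)=w^sb((t-t_0)/w)$.

**Lemma 4.** *If $W\le1$ and $|\alpha_j|\le1$, then every finite sum $f=\sum_{j\ge0}\alpha_jb_{W2^{-j}}$ satisfies $\|f\|_\infty\le2W^s$ and $\|f\|_{C^s}\le C$.*

We also use the standard reduction to testing (Tsybakov, 2009, Section 2.7.4). Suppose that two priors give data laws at total variation distance at most $1/2$. Suppose also that under each prior the target is within $\Gamma/4$ of a fixed value with probability at least $0.9$, and that the two values are $\Gamma$ apart. Then the minimax risk is at least $c\Gamma$.

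### A.1 Proof of Theorem 1

**Part (a).** First take $\theta_i=\pm\beta b_{h_*}$ on $G_1$ and $\theta_i=0$ elsewhere, with $\beta$ a small constant. The divergence between the two signs is at most $C\beta^2nNh_*^{2s+1}=C\beta^2$, and the targets differ by $2\beta r$. The risk is therefore at least $cr$.

We may now assume that $\ell^{s+1}/N^s$ exceeds a large constant. Then $\ell$ is large and $N\le\ell^2$. Since $\ell\le C+\Lambda/2$, it follows that $\ell\le\log n$ and $N\le\log^2n$.

*Step 1: the priors.* Put
$$\alpha=\frac1{12(6s+1)},\quad J=\lfloor\alpha\ell\rfloor\ge1,\quad Q=2J+1,\quad w=(nN^2J)^{-1/(4s+2)},\quad W=w2^J.$$
We have $w^{2s}\le r$, $2^J\le n^\alpha$ and $(6s+1)/(4s+2)\ge7/6$. Hence
$$W^{2s}\le re^{\ell}=e\delta^2,\qquad nW^{6s+1}\le n^{-1/12}.\tag{4}$$
For $x\in\{1,\dots,Q\}$ and a small constant $\beta$, define
$$f_x^\pm=\beta\sum_{j=1}^J\cos(2\pi jx/Q)\,\big(b_{w2^j}\pm b_{w2^{-j}}\big).$$
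These curves vanish outside the window $|t-t_0|\le W$ and are bounded by $\epsilon=2\beta W^s$. By orthogonality of the cosines, $\sum_xf_x^\pm=0$ and
$$S^\pm:=\frac1Q\sum_xf_x^\pm\otimes f_x^\pm=\frac{\beta^2}2\sum_{j=1}^J\big(b_{w2^j}\pm b_{w2^{-j}}\big)^{\otimes2}.$$
Thus $S^+-S^-=\beta^2\sum_j(b_{w2^j}\otimes b_{w2^{-j}}+b_{w2^{-j}}\otimes b_{w2^j})$. Lemma 1 and evaluation at $(t_0,t_0)$ give
$$\|S^+-S^-\|_2^2\le C\beta^4Jw^{4s+2}=\frac{C\beta^4}{nN^2},\qquad(S^+-S^-)(t_0,t_0)=2\beta^2Jw^{2s}.\tag{5}$$

Split $G_1$ into blocks of $Q$ items, with fewer than $Q$ items left over. In each block, distribute the curves $f_x^\pm$ by an independent uniform permutation. Let $f_i$ be the curve received by item $i$, with $f_i=0$ for leftover items.

Let $\zeta=\psi(\kappa/2)-1/2>0$, and let $\varsigma\in\{-1,1\}$ be a sign to be chosen in Step 4. Set
$$\theta_i(t)=\varsigma\{\kappa/2+\zeta S^\pm(t,t)\}+f_i(t)\quad(i\in G_1),\qquad\theta_i=0\quad(i\notin G_1).$$
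By Lemma 4 and (4), both priors are supported in $\Theta(\delta)$ when $\beta$ is small.

*Step 2: decoupling the items.* Put $p=\psi(\varsigma\kappa/2)$. At $\varsigma\kappa/2$ we have $\psi''/(2\psi')=-\varsigma\zeta$, and at zero we have $\psi''=0$. Hence, for $i,j\in G_1$,
$$\psi(\theta_i(t))=p+u_i(t)+O(\epsilon^3),\qquad u_i(t)=\psi'(\kappa/2)\big[f_i(t)+\varsigma\zeta\{S^\pm(t,t)-f_i(t)^2\}\big],$$
$$\psi(\theta_i-\theta_j)=\tfrac12+\tfrac14(f_i-f_j)+O(\epsilon^3).$$
The remainders vanish outside the window.

Form a surrogate model by deleting these remainders, and by replacing $u_i=O(\epsilon^2)$ with 0 for leftover items. For every $\theta$ in either prior, the divergence between the true and surrogate laws is at most $CnNW\epsilon^6+CQNW\epsilon^4$. This is $o(1)$ by (4), so it suffices to compare the two surrogate mixtures.

Given $\theta$, the surrogate comparisons involving $G_1$ can be generated from two independent processes for each $i\in G_1$:

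- one of intensity $(n-n_1)M$ with marks of mean $p+u_i$, whose points receive uniform opponents outside $G_1$;
- one of intensity $(n_1-1)M/2$ with marks of mean $\frac12+\frac12f_i$, whose points receive uniform opponents in $G_1\setminus\{i\}$.

Indeed, wins of $i$ over $j\in G_1$ then have intensity
$$\tfrac M2(\tfrac12+\tfrac12f_i)+\tfrac M2(\tfrac12-\tfrac12f_j)=M\{\tfrac12+\tfrac14(f_i-f_j)\}.$$
The processes of different blocks are independent under each prior. Only their points in the window carry information about the hypothesis.

*Step 3: the divergence.* Apply Lemma 3 to one block. A point of $\mathcal X$ consists of an item, a process type and a time in the window, so $\mathfrak m(\mathcal X)\le CQNW=o(1)$.

The perturbations $u_i$ and $f_i/2$ are exchangeable in $i$ and sum to zero over the block. Therefore $\Delta_1=0$. For the same reason, the value of $\Delta_2$ at two different items is $-1/(Q-1)$ times its value at a repeated item. The latter value is a bounded multiple of $(S^+-S^-)(t,t')$, plus $O(\epsilon^3)$. Hence
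$$\|\Delta_2\|^2\le CQN^2\big(\|S^+-S^-\|_2^2+\epsilon^6W^2\big).$$
For $k\ge3$ we use $\|\Delta_k\|^2\le4(C\epsilon^2QNW)^k$. Summing over at most $n/Q$ blocks and using (4) and (5), the total divergence is at most
$$C\beta^4+CnN^2W^{6s+2}+CnQ^2N^3W^{6s+3}=C\beta^4+o(1).$$
For small $\beta$, the true mixtures are thus at total variation distance at most $1/2$, for either value of $\varsigma$.

*Step 4: the targets.* Under each prior, the multiset $\{f_i(t_0):i\in G_1\}$ is deterministic and does not depend on $\varsigma$. Let $T^\pm$ be the value of $T_1$ on it. The target is deterministic under each prior, and by (5) its two values differ by
$$T^+-T^-+2\varsigma\zeta\beta^2Jw^{2s}.$$
For one choice of $\varsigma$, this has absolute value at least $2\zeta\beta^2Jw^{2s}$. Finally, $Jw^{2s}=r(J^{s+1}/N^s)^{1/(2s+1)}\asymp R$.

**Part (b).** The comparisons between $G_1$ and $G_2$ have intensity of order $nN$, and their mean outcome is $s$-Hölder. So $\mathbb E|\hat p-\bar p|\lesssim r$. By (2) and $\delta^3\le r$, it suffices to prove that $\mathbb E|\hat\sigma_k^2-\sigma_k^2|\lesssim R$. This is immediate when $\delta^2\le R$, so assume that $\delta^2>R$.

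The processes of the items are independent. The marks of item $i\in G_k$ have the $s$-Hölder mean $\tilde q_i=(n_k-1)^{-1}\sum_{j\in G_k\setminus\{i\}}\psi(\theta_i-\theta_j)$, and
$$\tilde q_i(t_0)-\tfrac12=\frac{n_k}{4(n_k-1)}\big(\theta_i(t_0)-\mu_k\big)+O(\delta^3).$$
Replacing $U_{i,2}$ by $(\tilde q_i(t_0)-\frac12)^2$ in $\hat\sigma_k^2$ therefore gives $\sigma_k^2+O(\delta^4)$.

Lemma 2 gives $|a_j|\le C\delta2^{-js}$ for all $j\ge0$. The choice of $L$ gives $L\lesssim\ell$ and $h_0h_L\ge\frac12(R/\ell)^{1/s}$. The bias of $U_{i,2}$ is then at most
$$C\delta^2\sum_{d>L}(d+1)2^{-ds}\lesssim R.$$
By Lemma 2 and $1/(nN)=r^{2+1/s}$,
$$\operatorname{Var}\hat\sigma_k^2\lesssim\frac{\delta^2+\ell/N}{nNh_0h_L}\lesssim\frac{r^{2+1/s}}{R^{1/s}}\Big(\delta^2\ell^{1/s}+\frac{\ell^{1+1/s}}N\Big)\lesssim R^2 .$$
The last step uses $\delta^2\ell^{1/s}\lesssim1$, which follows from $\delta\le r^{1/3}$. ∎

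### A.2 Proof of Theorem 2

**Part (a).** Put $\gamma=\psi'(12\kappa+2)/2\le1/8$ and $\rho=\gamma^2/3$. Let $\Omega$ be the closed $\rho$-neighbourhood of $I$ in $\mathbb C$. With $g_z(u)=1/(z-u)$, define
$$\eta=\sum_k\frac1{2\pi}\oint_{\partial\Omega}\big|\hat\nu_k[g_z]-\nu_k[g_z]\big|\,|dz|.$$
By Cauchy's formula, every $g$ holomorphic near $\Omega$ satisfies
$$|\hat\nu_k[g]-\nu_k[g]|\le\eta\sup_\Omega|g|.\tag{6}$$
This includes functions $g$ that depend on the data.

We choose $A$ large and then $C_0$ large. Then $h_0\le\max(h_*,2A/C_0)$ is as small as we wish, and $L\le\log_2(1/h_*)\le\Lambda$.

*Step 1: the size of $\eta$.* Each $q_i$ has bounded Hölder norm and takes values in $I$. Since $Nh_0\ge A\Lambda$, Bernstein's inequality shows that the event
$$\mathcal E=\{\max_i|\hat q_i-q_i(t_0)|\le\rho/16\}$$
has probability at least $1-2/(nN)$. Condition on a first fold in $\mathcal E$, and fix $z\in\partial\Omega$, so that $|z-\hat q_i|\ge\rho$. Item $i$ contributes $\sum_{m\le D}(z-\hat q_i)^{-m-1}U_{i,m}$ to the average $\hat\nu_k[g_z]$.

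Lemma 2 applies with $\bar a=\rho/4$, and $C(L+D)/(\lambda h_0)\le(\rho/4)^2$ for large $A$. Hence
$$\operatorname{Var}U_{i,m}\le\frac{C\,m\,4^m(\rho/4)^{2m-2}}{Nh_*}.$$
The standard deviation of one contribution is at most $C(Nh_*)^{-1/2}\sum_m\sqrt m\,2^{-m}$. By independence, $\hat\nu_k[g_z]$ has variance at most $C/(nNh_*)=Cr^2$.

For the bias, expand $g_z(q_i(t_0))=\sum_m(z-\hat q_i)^{-m-1}(\sum_ja_j)^m$. The orders $m>D$ contribute $O(16^{-D})=O(r)$. The other omitted terms have $|\mathbf j|>L$. Group them by $d=|\mathbf j|$ and by the number $p$ of nonzero indices. Their total is at most
$$\frac1\rho\sum_{d>L}2^{-ds}\sum_{p\ge1}\binom{d-1}{p-1}\Big(\frac{Ch_0^s}\rho\Big)^p\sum_{m\ge p}\binom mp4^{-(m-p)}.$$
The last sum equals $(4/3)^{p+1}$. With $x=4Ch_0^s/(3\rho)\le1/2$, the total is therefore at most
$$Cx\sum_{d>L}2^{-ds}(1+x)^{d-1}\lesssim h_0^s2^{-Ls}e^{xL}=re^{xL}.$$
Either $L=0$ or $h_0\le2A\Lambda/N$. In both cases $xL\le C_1\Lambda^{s+1}/N^s$, where $C_1$ does not depend on $C_0$. We conclude that
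$$\mathbb E[\eta^2\mathbf 1_{\mathcal E}]\le C\bar R^2,\qquad\bar R:=r\exp(C_1\Lambda^{s+1}/N^s)\le(nN)^{-1/4},\tag{7}$$
where the last inequality holds for large $C_0$.

*Step 2: the iterates stay analytic.* Let
$$F_k(x)=\frac1{n-n_k}\sum_{j\notin G_k}\psi(x-\theta_j(t_0)),$$
and let $H_k=F_k^{-1}$ on $I$. Since $\psi(x-\kappa)\le F_k(x)\le\psi(x+\kappa)$, we have $|H_k|\le3\kappa$. Also $H_k(q_i(t_0))=\theta_i(t_0)$ for $i\in G_k$. It follows that $\nu_k[H_k]=\mu_k$, and that $(H_k)$ is a fixed point of (3) when $\hat\nu$ is replaced by $\nu$.

Suppose that $\eta\le\min(\rho,1/V)$. Put $e_k^{(v)}=H_k^{(v)}-H_k$ on $I$. For $u\in\Omega$, let $u_0$ be the nearest point of $I$. We show by induction on $v\le V$ that $H_k^{(v)}$ is holomorphic near $\Omega$, is real on $I$, and satisfies
$$\sup_I|e_k^{(v)}|\le3\kappa+v\eta,\qquad\sup_{u\in\Omega}|H_k^{(v)}(u)-H_k^{(v)}(u_0)|\le\gamma.\tag{8}$$

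The case $v=0$ is clear. Assume the claim for $v$. Then $|H_k^{(v)}|\le6\kappa+1$ on $I$, and the arguments of $\psi$ in (3) have imaginary part at most $2\gamma$ in absolute value on $\Omega\times\Omega$. On the strip $|\operatorname{Im}x|\le\pi/2$, the function $\psi$ is holomorphic with $|\psi|\le1$ and $|\psi''|\le1$. So $H_k^{(v+1)}$ is holomorphic near $\Omega$ and real on $I$. By (6), replacing $\hat\nu$ with $\nu$ in (3) causes an error of at most $\eta$.

For $u\in I$, subtract the fixed point equation and apply the mean value theorem. Up to an error of at most $\eta$,
$$e_k^{(v+1)}(u)=e_k^{(v)}(u)-\frac1{n-n_k}\sum_{l\ne k}\sum_{j\in G_l}d_j\big\{e_k^{(v)}(u)-e_l^{(v)}(q_j(t_0))\big\},\tag{9}$$
where each $d_j\in[2\gamma,1/4]$ is a value of $\psi'$. The right side is a convex combination of values of $e^{(v)}$. This proves the first bound in (8).

For the second bound, let $\xi=H_k^{(v)}(u)-H_k^{(v)}(u_0)$. For real $x$ we have $|\psi(x+\xi)-\psi(x)-\psi'(x)\xi|\le|\xi|^2/2$. Subtracting (3) at $u_0$ from (3) at $u$ gives
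$$|H_k^{(v+1)}(u)-H_k^{(v+1)}(u_0)|\le(1-2\gamma)\gamma+\gamma^2/2+\rho+2\eta\le\gamma .$$

*Step 3: contraction.* Let $o_v$ be the oscillation of $e_k^{(v)}(u)$ over all $k$ and all $u\in I$. The combination (9) gives weight at least $3/4$ to its own point, and at least $2\gamma/n$ to each item outside $G_k$. Two consecutive steps therefore give weight at least $4\gamma^2/n$ to each item of $G_1$, from every starting point $(k,u)$. Hence
$$o_{v+2}\le(1-4\gamma^2\varrho)\,o_v+4\eta,$$
and $o_V\lesssim\eta+r$ for large $A$. By (6) and (8),
$$\hat\nu_k[H_k^{(V)}]=\mu_k+\nu_k[e_k^{(V)}]+O(\eta).$$
So $|\hat\tau-\tau|\lesssim\eta+r$ whenever $\eta\le\min(\rho,1/V)$.

By (7), the probability that this condition or $\mathcal E$ fails is at most $CV^2\bar R^2+2/(nN)\lesssim\bar R$. Since $|\hat\tau-\tau|\le4\kappa$ always, the risk is $O(\bar R)$.

**Part (b).** By Theorem 1(a), we may assume that $\Lambda^{s+1}\ge N^s$. Then $\Lambda\le N\le\Lambda^2$ and $\Lambda\sim\log n$. Let $w=\alpha\Lambda/N$, where $\alpha$ is a small constant chosen last. The constants below may depend on $\delta$, but not on $\alpha$.

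*Step 1: the priors.* Put $p=\psi(\kappa/2)$. For an integer $L\in[\Lambda/(2s+1),\Lambda]$ and a phase $\omega\in[0,2\pi)$, let
$$u_\omega=\beta\sum_{j=1}^L\cos(j\omega)\,b_{w2^{-j}} .$$
Set $\theta_i=\psi^{-1}(p+u_{\omega_i})$ on $G_1$ and $\theta_i=0$ elsewhere. By Lemma 4, these curves lie in $\Theta(\delta)$ for a small constant $\beta$. Under the two priors, the phases $\omega_i$ are independent with densities $(1\pm\cos L\omega)/(2\pi)$.

*Step 2: the divergence.* The informative between-group data are $n_1$ independent processes on $|t-t_0|\le w$, each of intensity at most $N$. Apply Lemma 3 to one of them. Here
$$\Delta_k=\beta^k\sum_{\mathbf j\in\{1,\dots,L\}^k}\Big(\frac1\pi\int_0^{2\pi}\cos(L\omega)\prod_l\cos(j_l\omega)\,d\omega\Big)\bigotimes_lb_{w2^{-j_l}} .$$
The coefficient in parentheses has absolute value at most 2, and it vanishes when $|\mathbf j|<L$. Put $y=CNw^{2s+1}=C\alpha\Lambda w^{2s}$. Lemmas 1 and 3 bound the divergence for one item by
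$$4e^{C\alpha w^s\Lambda}\sum_{d\ge L}2^{-d(2s+1)}\sum_{k\ge1}\frac{y^k}{k!}\binom{d-1}{k-1}.$$
The inner sum is at most $y\sum_{k\ge0}(yd)^k/(k!)^2\le ye^{2\sqrt{yd}}$. Since $d\ge\Lambda/(2s+1)$, this is at most $ye^{C\sqrt\alpha\,w^sd}$. For small $\alpha$, the sum over $d$ is dominated by a geometric series. The total divergence is thus at most
$$C_2\,nN\,(w2^{-L})^{2s+1}\exp(C_2\sqrt\alpha\,w^s\Lambda).$$

Choose $L$ as the least integer with
$$w2^{-L}\le\alpha h_*\exp(-C_2\sqrt\alpha\,w^s\Lambda).\tag{10}$$
Then $L\log2=\{1/(2s+1)+C_2\sqrt\alpha\,w^s\}\Lambda+O(\log\Lambda)$, so $L$ is in the required range for small $\alpha$. The total divergence is at most $C_2\alpha^{2s+1}$, and the total variation distance is at most $1/2$.

*Step 3: the targets.* The gap $\Gamma=\mathbb E_+\tau-\mathbb E_-\tau$ is twice the $L$-th Fourier coefficient of $\omega\mapsto\psi^{-1}(p+u_\omega(t_0))$. Since $p>1/2$,
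$$\psi^{-1}(p+u)=\frac\kappa2+\sum_{k\ge1}g_ku^k,\qquad g_k=\frac{(1-p)^{-k}-(-p)^{-k}}k\ge\frac{2^k(1-e^{-\kappa/2})}k\ge c.$$
With $x=\beta w^s/2$, we have
$$u_\omega(t_0)=x\sum_{j=1}^L2^{-js}(e^{\mathrm ij\omega}+e^{-\mathrm ij\omega}).$$
Every contribution to the Fourier coefficient is therefore nonnegative. Keeping only products of positive frequencies gives
$$\Gamma\ge c\,2^{-Ls}\sum_{k\ge1}\binom{L-1}{k-1}x^k=c\,2^{-Ls}x(1+x)^{L-1}\ge c\,(w2^{-L})^se^{xL/2}.$$
By the minimality of $L$ in (10),
$$\Gamma\ge c\,\alpha^sr\exp\Big\{\Big(\frac\beta{8s+4}-sC_2\sqrt\alpha\Big)w^s\Lambda\Big\}.$$
Fix $\alpha$ so small that the inner bracket is positive, and note that $w^s\Lambda=\alpha^s\Lambda^{s+1}/N^s$.

Under each prior, $\operatorname{Var}\tau\le\kappa^2/n_1=o(r^2)$, because $N\le\Lambda^2$. The reduction to testing completes the proof. ∎

### A.3 Proof of Corollary 1

Since $N\ge1$, the stated condition is equivalent to $\ell^{s+1}=O(N^s)$. Theorem 1(a) shows that it is necessary, and that $\mathcal R(\delta)\gtrsim r$ always.

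Suppose that the condition holds. If $\delta\le r^{1/3}$, apply Theorem 1(b). Otherwise $\ell\ge\frac13\log(1/r)\ge\Lambda/9$, so $\Lambda^{s+1}=O(N^s)$. Then $N\ge C_0\Lambda$ for large $n$, and Theorem 2(a) gives risk $O(r)$.

For fixed $\delta>0$ we have $\ell\asymp\log n+\log N$, which gives the last assertion. ∎

### A.4 Proofs of Lemmas 1–4

**Lemma 1.** The Gram matrix of the functions $f_j/\sqrt{w_j}$ has entries bounded by $2\cdot2^{-|j-j'|/2}$. Its absolute row sums, and hence its operator norm, are below 12. Its $p$-th tensor power has norm at most $12^p$. ∎

**Lemma 2.** Assumption A.2 gives $|\int K_jq-q(t_0)|\le Ch_j^s$, which proves the claims about $a_j$.

Consider a Poisson process with finite intensity measure $\mathfrak m$ and a bounded symmetric function $\Phi$. The sum of $\Phi$ over ordered $m$-tuples of distinct points has mean $\int\Phi\,d\mathfrak m^m$ and variance
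$$\sum_{p=1}^mp!\binom mp^2\Big\|\int\Phi\,d\mathfrak m^{m-p}\Big\|^2_{L^2(\mathfrak m^p)}$$
(Reitzner and Schulte, 2013, Section 3). Apply this to the marked process and the kernel in (1). The formula for the mean follows.

Integrating out $m-p$ arguments leaves
$$\lambda^{-p}\prod_{l\le p}(y_l-q_0)\sum_{\mathbf j\in\mathbb N_0^p:\ |\mathbf j|\le L}\beta_{\mathbf j}\prod_{l\le p}\phi_{j_l}(t_l),\qquad|\beta_{\mathbf j}|\le\bar a^{\,m-p}.$$
We have $|y_l-q_0|\le1$ and $|\phi_j|\le C/h_j$, and $\phi_j$ vanishes for $|t-t_0|>2h_j$. By Lemma 1, the squared norm is at most
$$\bar a^{\,2(m-p)}\Big(\frac C{\lambda h_0}\Big)^p\sum_{|\mathbf j|\le L}2^{|\mathbf j|}\le\bar a^{\,2(m-p)}\Big(\frac C{\lambda h_0}\Big)^p2^{L+1}\binom{L+p-1}{p-1}.$$
It remains to use $p!\binom{L+p-1}{p-1}\le p(L+m)^{p-1}$. ∎

**Lemma 3.** Let $P_0$ be the law with $u=0$, and put $Z_x=(y_x-p(x))/\{p(x)(1-p(x))\}$. The likelihood ratios with respect to $P_0$ are
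$$\mathcal L_\pm=\mathbb E_\pm\prod_x(1+u(x)Z_x).$$
If there are $n'$ points, then $\mathcal L_-\ge a^{-n'}$, where $a=(1-\epsilon/p_*)^{-1}\le1+2\epsilon/p_*\le2$.

Under $P_0$, given the points, the $Z_x$ are independent and centred with variance at most $2/p_*$. Therefore
$$\mathrm{KL}(P_+\|P_-)\le\mathbb E_0\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_-}\le\mathbb E\Big[a^{n'}\sum_{S\ne\emptyset}(2/p_*)^{|S|}\Delta_{|S|}(S)^2\Big],$$
where $S$ runs over subsets of the points. By the Mecke formula, the subsets of size $k$ contribute $e^{(a-1)\mathfrak m(\mathcal X)}(2a/p_*)^k\|\Delta_k\|^2/k!$. ∎

**Lemma 4.** Put $w_j=W2^{-j}$ and $k=\lceil s\rceil-1$. Then $\|f\|_\infty\le\sum_jw_j^s\le2W^s$, and $\|f^{(a)}\|_\infty\le C\sum_jw_j^{s-a}\le C$ for $a\le k$.

If $s$ is an integer, the $s$-th derivatives of the summands vanish outside the disjoint sets $\{w_j/2<|t-t_0|<w_j\}$. So $\|f^{(s)}\|_\infty\le C$. Otherwise,
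$$|f^{(k)}(t)-f^{(k)}(t')|\le C\sum_j\min\big(w_j^{s-k},\,|t-t'|\,w_j^{s-k-1}\big)\le C|t-t'|^{s-k}.\qquad∎$$

## Appendix B. Additional discussions

### B.1 Estimated groups

The lower bounds remain valid when the groups are unknown. If an estimated partition is correct with probability tending to one, then the upper bounds hold in probability when it is substituted, up to relabelling the groups.

In the constructions of Appendix A with $B=2$, every item of one group has a constant advantage over every item of the other, at all times. By Bernstein's inequality, the overall winning fractions recover the groups when $N\gg\log n$. So for fixed $\delta>0$ and $\log n\ll N\ll(\log n)^{1+1/s}$, these groups are exactly recoverable, while their scores cannot be estimated at the pooled rate.

### B.2 A fixed number of comparisons per pair

Lu, Shi and Tian observe exactly $M$ comparisons per pair, at uniformly distributed times. Their conditions $Mh\to\infty$ and $nMh^5\to0$ imply that $n/M^4\to0$.

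Suppose that these times are independent and that $M\ge C\log n$. Keeping an independent Poisson$(M/2)$ number of comparisons from each pair produces our design, except on an event of probability at most $n^2e^{-cM}=O(r)$. Theorem 2(a) therefore gives the pooled rate throughout their sampling regime, with no condition on within-group variation once the groups are given.
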